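# From One Learner to Many: Investment Efficiency through Impartial Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated allocation when every bidder can make costly investments and chooses among them by no-regret learning. With one investor, suitable truthful mechanisms keep their approximation ratio. With many, we show that no mechanism keeps a constant fraction of optimal net welfare on all instances. We therefore ask for welfare at least $\alpha G-\gamma C$ minus regret, where $G$ and $C$ are the gross value and the cost of any fixed investment profile.

For every allocation problem with finitely many valuations, we determine the best $\alpha$ over finite memoryless mechanisms. It equals $\gamma$ divided by the duality gap of *impartial prices*, in which no bidder's prices depend on her own report. Given such prices, any $\beta$-approximation algorithm attains $\beta\alpha$ with suitable payments. Our main construction gives impartial prices with constant gap for subadditive combinatorial auctions. The resulting mechanism runs in polynomial time with demand queries and guarantees $G/12-C$, for any number of investors and arbitrarily correlated values. For XOS valuations the optimal dimension-free constant is $\alpha=1-e^{-\gamma}$.

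These mechanisms are not truthful and may pay individual bidders. Truthful mechanisms with constant guarantees exist for matroids and knapsack. For interval scheduling none exists, although a non-truthful mechanism guarantees $G/2-C$.

## 1 Introduction

Bidders often pay to raise their values before an auction begins. Rogerson (1992) showed that the Vickrey–Clarke–Groves (VCG) mechanism rewards each such investment by its social contribution. Akbarpour, Kominers, Li, Li and Milgrom (2023) identified the approximation algorithms that keep their welfare ratio when one bidder invests optimally. Li, Zhang and Zheng (2025) showed that the same ratio survives when this bidder merely has no regret in a changing environment. They left the case of several learning investors open.

Two difficulties arise in that case. First, investors can deter one another. A bidder who spends her whole surplus on a high value contributes nothing to welfare, yet she raises the price faced by a more efficient rival. Second, no-regret play may be correlated across bidders and with the environment. An investor's value can be high exactly when her rivals' reports are high, so arguments that rely on independent values do not apply.

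We ask: *which welfare guarantees can a mechanism offer to arbitrarily many learning investors, and can a truthful mechanism offer them?*

The answer to the first question is a statement about prices. The mechanism must bound the optimal welfare by a dual solution in which each bidder's prices are computed without her report. We show that such prices exist, up to a constant factor, for all subadditive valuations. The answer to the second question is negative in general, even for a problem in which VCG runs in polynomial time.

### 1.1 An Example

One item is for sale. Each of two bidders has value $0$ unless she invests. Let $0<\varepsilon<1/3$.

| Bidder | Value after investing | Cost |
|---|---|---|
| 1 | $1$ | $1-\varepsilon$ |
| 2 | $1$ | $\varepsilon$ |

In a second-price auction it is a strict Nash equilibrium for bidder 1 alone to invest. Repeating this outcome creates no regret. Its welfare is $\varepsilon$, while the optimum is $1-\varepsilon$. Bidder 2 faces a price of $1$, but the seller collects nothing, so this price does not reflect any actual welfare.

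Now give the item free of charge to each bidder with probability $1/3$, and run the second-price auction with the remaining probability. This mechanism is still truthful. Investing is strictly dominant for bidder 2 and strictly dominated for bidder 1, so welfare is $2/3-\varepsilon$. All our mechanisms work on this principle: the prices that deter an investment must be covered by revenue.

### 1.2 Summary of Main Results

Let $G(e)$ be the optimal gross value under a fixed investment profile $e$, and let $C(e)$ be its cost. A mechanism has an *$(\alpha,\gamma)$-guarantee* if welfare is always at least $\alpha G(e)-\gamma C(e)$ minus the total regret. If the efficient profile has cost share $C/G=\kappa<\alpha/\gamma$, this is a constant fraction of optimal net welfare.

The one-investor theorem of Li, Zhang and Zheng has the form $\alpha=\gamma=\beta$. With many investors, $\alpha<\gamma$ is unavoidable (Proposition 3.6).

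Theorem 3.2 characterizes the optimal guarantee for problems with finitely many valuations. Its positive half holds for all problems and all algorithms, monotone or not. We then obtain the following guarantees for every $\gamma\in(0,1]$ and any number of investors.

| Problem | $\alpha$ | Positive for some $\gamma$ if | Truthful | Polynomial time |
|---|---|---|---|---|
| Subadditive auctions | $\gamma/(8+4\gamma)$ | $\kappa<1/8$ | no | yes, with demand queries |
| XOS auctions | $1-e^{-\gamma}$ (optimal) | $\kappa<1$ | no | not claimed |
| Interval scheduling | $\gamma/(1+\gamma)$ | $\kappa<1$ | no | yes |
| Matroids | $\gamma/(2+\gamma)$ | $\kappa<1/2$ | yes | yes |
| Knapsack | $\gamma/(4+2\gamma)$ | $\kappa<1/4$ | yes | yes |

Among truthful mechanisms, the threshold $1/2$ for matroids is optimal, and interval scheduling admits no constant guarantee at all. Throughout, truthful means truthful in expectation.

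### 1.3 Related Literature

The closest works are Li, Zhang and Zheng (2025) and Akbarpour et al. (2023). The latter note that VCG has inefficient equilibria with several investors. Tomoeda (2019) studies exact implementation of efficient investment in every equilibrium. Anagnostides et al. (2026) bound the inefficiency of learning with private participation costs, for a budgeted principal who observes contributions.

The passage from a pointwise inequality to a no-regret guarantee is the smoothness method of Roughgarden (2015) and Syrgkanis and Tardos (2013). For one item, their first-price analysis already gives the constant $1-e^{-\gamma}$. Linear programming duality is used to optimize utilities by Paccagnan, Chandan and Marden (2018). Our XOS construction uses weights of the kind introduced by Gairing (2009) and Filmus and Ward (2014). Guarantees that treat value and cost separately appear in Feige et al. (2013).

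For subadditive bidders, Feldman, Fu, Gravin and Lucier (2013) prove a constant price of anarchy for simultaneous auctions with independent values. With correlated values these auctions can lose a polynomial factor. We borrow their device of comparing a random price vector with an independent copy. It also underlies the prophet inequalities of Correa and Cristi (2023), MacRury et al. (2026) and Chawla and Dang (2026), which assume independent buyers. Our other ingredient, that averaging over subsamples limits the influence of individuals, is familiar from Soloff, Barber and Willett (2024). To our knowledge, combining the two to obtain impartial prices is new.

## 2 Model

### 2.1 Allocation and Mechanisms

There are $n$ bidders and a finite set of outcomes $O$. An **allocation problem** $\Omega$ consists of a domain $V=\prod_i V_i$, with $0\in V_i\subseteq\mathbb R_{\ge0}^O$, and a family of feasible sets $A\subseteq O^n$. The optimal welfare is
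$$W^*(v,A)=\max_{a\in A}\sum_i v_i(a_i).$$
A possibly randomized algorithm $x$ has expected welfare $W_x(v,A)$. It is a **$\beta$-approximation** if $W_x\ge\beta W^*$ on all inputs. We omit $A$ when it is fixed.

In a **direct mechanism**, bidder $i$ sends a report $b_i\in V_i\cup\{\bot\}$. The report $\bot$ means abstention: it counts as the zero valuation and carries no payment. Other payments may have either sign. The mechanism is **truthful** if reporting one's valuation always maximizes expected utility.

For impossibility results we also consider **finite mechanisms**. These have arbitrary finite message sets, and map $A$ and the messages to a lottery over feasible allocations and payments.

### 2.2 Static Investment Environment

A **static instance** has a finite state space, a state distribution, and a feasible set for each state. Each bidder $i$ has a finite set $I_i$ of **investments**, at least one of which has cost zero. An investment specifies a cost and a valuation in each state. It may also provide a private signal about the state. Signals are used only in Theorem 3.2(b), where one bit suffices.

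Bidders invest privately before seeing the state. They then observe their own valuations and signals, and send their messages. The mechanism observes neither the state nor the investments. Utility is value minus payment minus cost. Welfare is total value minus total cost.

### 2.3 Dynamic Learning Environment

A **dynamic instance** runs for $T$ rounds with fixed sets $I_i$. State distributions and feasible sets may change arbitrarily between rounds. Unless stated otherwise, the same mechanism is run in each round with fresh randomness.

Let $\widetilde W$ be the expected total welfare, and let $U_i$ be bidder $i$'s expected total utility. For $e_i\in I_i$, let $D_i(e_i)$ be her expected total utility from always choosing $e_i$ and reporting truthfully, with the others' reports held fixed. Her **regret** is
$$\mathrm{Reg}_i=\max\Big\{0,\ \max_{e_i\in I_i}D_i(e_i)\Big\}-U_i .$$

This is the benchmark of Li, Zhang and Zheng, with the maximum taken outside the expectation and with the added option of staying out. With bounded utilities, EXP3 on $|I_i|+1$ arms achieves $\mathrm{Reg}_i=O(\sqrt T)$ (Auer et al., 2002). We place no restriction on what bidders actually report. In particular, our results also cover learners who compete with richer classes of bidding strategies.

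For $e\in\prod_i I_i$, let $G(e)$ be the expected sum over rounds of $W^*$ at the valuations produced by $e$. Let $C(e)$ be $T$ times the sum of its costs. The optimal net welfare is $\max_e\,[G(e)-C(e)]$.

**Definition 2.1.** Let $\alpha>0$ and $\gamma\in(0,1]$. A direct mechanism has an **$(\alpha,\gamma)$-guarantee** if, for every dynamic instance, every behavior of the bidders and every profile $e$,
$$\widetilde W\ \ge\ \alpha G(e)-\gamma C(e)-\sum_i\mathrm{Reg}_i .$$

## 3 Main Results

Section 3.1 characterizes the achievable guarantees. Sections 3.2 and 3.3 treat combinatorial auctions. Section 3.4 examines what changes when the mechanism must be truthful.

### 3.1 Characterization by Impartial Prices

**Definition 3.1.** **Impartial prices** assign to each bidder $i$ and outcome $o$ a real number $\pi_i(o)$ that depends only on $A$ and $b_{-i}$. Bidder $i$'s **surplus** is $\sigma_i(b)=\max_o\,[b_i(o)-\pi_i(o)]$, with $\sigma_i(b)=0$ if $b_i=\bot$. For a given $\gamma$, the prices have **gap** $\lambda$ if, for all $b$ and $A$,
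$$\sum_i\sigma_i(b)+\gamma\max_{a\in A}\sum_i\pi_i(a_i)\ \le\ \lambda\,W^*(b).\tag{1}$$

For $\gamma=1$, the left side is the usual dual objective of welfare maximization. The new requirement is that nobody influences her own prices.

**Theorem 3.2.** *Fix $\gamma\in(0,1]$ and $\lambda>0$.*

*(a) Suppose $\Omega$ has impartial prices of gap $\lambda$. Then every $\beta$-approximation algorithm with $\beta>0$ has a payment rule under which it has a $(\beta\gamma/\lambda,\gamma)$-guarantee.*

*(b) Suppose $V$ is finite and $\Omega$ has no impartial prices of gap $\lambda$. Then every finite mechanism has a static instance, a Nash equilibrium and a profile $e$ for which equilibrium welfare is less than $(\gamma/\lambda)G(e)-\gamma C(e)$.*

Thus, for finite $V$, the best possible $\alpha$ is $\gamma$ divided by the least gap. Richer messages do not improve it, even if bidders reach an exact equilibrium.

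For part (a), the mechanism promises each bidder a fraction of her surplus and keeps the rest of the reported welfare. The next lemma justifies this rule.

**Lemma 3.3.** *Let $x$ be an allocation algorithm.*

*(i) Suppose functions $u_i(b)$ vanish when $b_i=\bot$ and satisfy, for every $A$, every report profile $b$ and every $z\in V$,*
$$W_x(b)-\sum_i u_i(b)+\gamma\sum_i u_i(z_i,b_{-i})\ \ge\ \alpha W^*(z).\tag{2}$$
*Then $x$ with payments $p_i(b)=b_i(x_i(b))-u_i(b)$ has an $(\alpha,\gamma)$-guarantee.*

*(ii) If impartial prices satisfy (1) with $W_x$ in place of $W^*$, then $u_i=\sigma_i/\lambda$ satisfies (2) with $\alpha=\gamma/\lambda$.*

*Proof.* (i) Let $b^t$ be the reports in round $t$, and let $z^t$ be the valuations that $e$ would produce in that round. A truthful report $z_i^t$ earns $u_i(z_i^t,b^t_{-i})$ before investment costs. Since $\max\{0,D\}\ge\gamma D$ for every real $D$,
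$$\sum_i U_i\ \ge\ \gamma\,\mathbf E\sum_{t,i}u_i(z_i^t,b^t_{-i})-\gamma C(e)-\sum_i\mathrm{Reg}_i .$$
Expected revenue is $\mathbf E\sum_t[W_x(b^t)-\sum_i u_i(b^t)]$. Welfare is the sum of utilities and revenue, so (2) gives the claim.

(ii) Let $a$ be optimal for $z$. By impartiality, bidder $i$ faces the same prices at $(z_i,b_{-i})$ as at $b$. Hence
$$\gamma\sum_i\sigma_i(z_i,b_{-i})\ \ge\ \gamma W^*(z)-\gamma\sum_i\pi_i(a_i)\ \ge\ \gamma W^*(z)-\lambda W_x(b)+\sum_i\sigma_i(b).$$
Divide by $\lambda$. ∎

For part (b), duality produces a good investment and a bad one that look alike. A bidder who switches from the bad one to the good one faces the same conditional distribution of her rivals' types, so no mechanism can reward the switch.

*Proof of Theorem 3.2.* Part (a) follows from Lemma 3.3, because $\lambda W^*\le(\lambda/\beta)W_x$.

For part (b), put $\alpha=\gamma/\lambda$ and fix a feasible set $A$ for which no prices of gap $\lambda$ exist. Regard (2), with $W_x=W^*$, as a finite linear system in the variables $u_i(b)$ with $b_i\ne\bot$.

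*The system is infeasible.* Given a solution, define
$$\pi_i(o)=\max_{w\in V_i}\,[\,w(o)-\lambda u_i(w,b_{-i})\,].$$
These prices are impartial, and $\sigma_i(b)\le\lambda u_i(b)$. For $a\in A$, let $z_i$ attain the maximum defining $\pi_i(a_i)$. Then
$$\gamma\sum_i\pi_i(a_i)\le\lambda\Big[\alpha W^*(z)-\gamma\sum_i u_i(z_i,b_{-i})\Big]\le\lambda\Big[W^*(b)-\sum_i u_i(b)\Big].$$
This gives (1), a contradiction.

*The dual distribution.* By Farkas' lemma, there is a distribution on pairs $(b,z)$ with $\mathbf E\,W^*(b)<\alpha\,\mathbf E\,W^*(z)$ such that, for all $i$, all $w\in V_i$ and all $b'$,
$$\Pr[b_i=w,\ b_{-i}=b']=\gamma\Pr[z_i=w,\ b_{-i}=b'].\tag{3}$$
Summing over $w$ gives
$$\Pr[b_i=\bot,\ b_{-i}=b']=(1-\gamma)\Pr[b_{-i}=b'].\tag{4}$$

*The instance.* The state is $(b,z)$ and the feasible set is always $A$. Bidder $i$ has three investments:

- The *null* investment has value zero and cost zero.
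- The *new* investment has valuation $z_i$.
- The *old* investment has valuation $b_i$, and its signal reveals whether $b_i=\bot$.

Fix a Bayes–Nash equilibrium of the mechanism when bidders have types $b_i$. One exists because the game is finite. Against the others' equilibrium strategies, let $Z_i$ and $N_i$ be bidder $i$'s best payoffs, before costs, under the null and new investments. Values are nonnegative, so $N_i\ge Z_i$. By (3) and (4), her best payoff under the old investment is $\gamma N_i+(1-\gamma)Z_i$. Her equilibrium strategy attains it.

Give the new investment cost $c_i=N_i-Z_i$ and the old investment cost $\gamma c_i$. All three investments now yield $Z_i$. It is therefore a Nash equilibrium for everyone to choose the old investment and follow the fixed strategies. Its welfare is at most
$$\mathbf E\,W^*(b)-\gamma\sum_i c_i\ <\ \alpha G(e)-\gamma C(e),$$
where $e$ is the profile of new investments. ∎

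### 3.2 Subadditive Combinatorial Auctions

Let outcomes be subsets of a set $M$ of items, and let an allocation be feasible if its bundles are disjoint. Valuations are monotone, vanish on the empty set, and satisfy $v_i(S\cup S')\le v_i(S)+v_i(S')$. For item prices $q\in\mathbb R^M_{\ge0}$, write
$$d_i(q)=\max_S\,[\,b_i(S)-q(S)\,].$$
A *demand query* returns a maximizing set. For a set $X$ of bidders, the value of the configuration LP is, by duality,
$$\mathrm{LP}(X)=\min_{q\ge0}\Big[\sum_{i\in X}d_i(q)+q(M)\Big].$$
It is monotone in $X$. We write $\mathrm{LP}$ for its value on all bidders.

We use two known facts. The LP and its dual can be solved in polynomial time with demand queries (Blumrosen and Nisan, 2009). For subadditive valuations, a randomized polynomial-time rounding has expected welfare at least $\mathrm{LP}/2$ (Feige, 2009).

**Theorem 3.4.** *Subadditive valuations admit nonnegative impartial item prices $\pi_{ij}$ with*
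$$\sum_i\sigma_i(b)\le4\,\mathrm{LP},\qquad\sum_{j\in M}\max_i\pi_{ij}\le2\,\mathrm{LP}.$$
*They can be computed by solving at most $2n$ configuration LPs. Consequently, for every $\gamma\in(0,1]$, a mechanism running in polynomial time with demand queries has a $\big(\gamma/(8+4\gamma),\gamma\big)$-guarantee. It gives truthful bidders nonnegative utility before investment costs, and its expected revenue is nonnegative at every report profile.*

We charge bidder $i$ the average LP price over subsamples that exclude her. The danger is an item whose price is high only when many particular bidders are all present, since each of them then sees a low price. But this requires the high price to be rare. Subadditivity lets us replace the probability of a high price by its square, and Bessel's inequality then bounds the total loss.

*Proof.* **The prices.** Let $k=\lceil\log_2(n+1)\rceil$, and give the bidders distinct nonzero vectors $h_i\in\mathbb F_2^k$. For uniform $y\in\mathbb F_2^k$, let
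$$X_y=\{i:\langle h_i,y\rangle=1\}.$$
There are at most $2n$ such sets. The events $i\in X_y$ have probability $1/2$ and are pairwise independent. Let $q^y$ be the lexicographically least minimizer in $\mathrm{LP}(X_y)$, and define
$$\pi_{ij}=\mathbf E\,[\,q^y_j\mid i\notin X_y\,].$$
These prices are impartial. Since $\pi_{ij}\le2\,\mathbf E\,q_j^y$ and $q^y(M)\le\mathrm{LP}$, the second bound holds.

**An inequality for events.** Let $E$ be any event determined by $y$. Write
$$t=\Pr[E],\qquad P_i=\Pr[E\mid i\in X_y],\qquad Q_i=\Pr[E\mid i\notin X_y].$$
We claim that
$$\sum_i\,(P_i^2-Q_i)^+\le4t.\tag{5}$$

If $t=1$, every term is zero, so assume $t<1$. The functions $\chi_i=2\cdot\mathbf 1[i\in X_y]-1$ are orthonormal with mean zero, and $\mathbf E[\mathbf 1_E\chi_i]=(P_i-Q_i)/2$. Bessel's inequality gives
$$\sum_i(P_i-Q_i)^2\le4t(1-t).$$
Since $t=(P_i+Q_i)/2$, it suffices to show that
$$\Big(1-\frac{P+Q}{2}\Big)(P^2-Q)\le(P-Q)^2\qquad\text{whenever }P,Q\in[0,1]\text{ and }P^2>Q.$$
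Put $\Delta=P-Q$ and $\eta=1-P$.

- If $P\le1/2$, then $\Delta^2-(P^2-Q)=Q(1-2P+Q)\ge0$, which is enough.
- If $P>1/2$, then $P^2-Q=\Delta-P\eta\le\Delta-\eta/2$. The left side is therefore at most
$$(\eta+\Delta/2)(\Delta-\eta/2)=\tfrac12\Delta^2+\tfrac34\Delta\eta-\tfrac12\eta^2\le\tfrac{25}{32}\Delta^2 .$$

This proves (5).

**The surplus.** Fix a bidder $i$ and a bundle $S$. Draw $y$ and $y'$ independently, each conditioned on bidder $i$ being in the sample. Let $S'=\{j\in S:q_j^y\le q_j^{y'}\}$. By subadditivity,
$$b_i(S)\le b_i(S')+b_i(S\setminus S')\le d_i(q^y)+d_i(q^{y'})+\sum_{j\in S}\min\{q_j^y,q_j^{y'}\}.$$

Let $P_{ij}(\theta)$ and $Q_{ij}(\theta)$ be the conditional probabilities above for the event $\{q_j^y>\theta\}$. Then
$$\mathbf E\min\{q_j^y,q_j^{y'}\}=\int_0^\infty P_{ij}(\theta)^2\,d\theta,\qquad\pi_{ij}=\int_0^\infty Q_{ij}(\theta)\,d\theta .$$
Take expectations, subtract $\sum_{j\in S}\pi_{ij}$, and maximize over $S$. This yields
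$$\sigma_i(b)\le2\,\mathbf E\,[\,d_i(q^y)\mid i\in X_y\,]+\sum_{j\in M}\int_0^\infty\big(P_{ij}(\theta)^2-Q_{ij}(\theta)\big)^+d\theta .$$
Now sum over $i$ and apply (5) to each pair $(j,\theta)$:
$$\sum_i\sigma_i(b)\le4\,\mathbf E\sum_{i\in X_y}d_i(q^y)+4\,\mathbf E\,q^y(M)=4\,\mathbf E\,\mathrm{LP}(X_y)\le4\,\mathrm{LP}.$$

**The mechanism.** Let $x$ be Feige's rounding. The left side of (1) is at most $(4+2\gamma)\mathrm{LP}\le(8+4\gamma)W_x(b)$. Lemma 3.3 with $u_i=\sigma_i/(8+4\gamma)$ gives the guarantee. The empty bundle shows that $u_i\ge0$, and $\sum_iu_i\le\mathrm{LP}/2\le W_x(b)$ shows that expected revenue is nonnegative. ∎

Even without investment, this gives a polynomial-time mechanism with price of anarchy at most $12$ for subadditive bidders under any correlated prior. Indeed, truthful reporting is always an available deviation.

### 3.3 The Optimal Guarantee for XOS Valuations

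A valuation is XOS if it is a maximum of nonnegative additive functions. The class contains all monotone submodular valuations. Here we determine the best guarantee that is independent of $n$. Both proofs are in the appendix.

**Theorem 3.5.** *For XOS combinatorial auctions and every $\gamma\in(0,1]$, every $\beta$-approximation algorithm with $\beta>0$ has a payment rule under which it has a $(\beta(1-e^{-\gamma}),\gamma)$-guarantee.*

Take $\beta=1$, and suppose the cost share is $\kappa\in[1/e,1)$. The choice $\gamma=\ln(1/\kappa)$ gives welfare at least $(1-\kappa-\kappa\ln(1/\kappa))\,G$ minus regret. The coefficient is positive for every such $\kappa$.

The matching bound holds even for mechanisms *with memory*. Such a mechanism may choose each round's rule using all earlier messages and random choices. Regret is then computed with this history held fixed.

**Proposition 3.6.** *Let $\gamma\in(0,1]$ and $\alpha>1-e^{-\gamma}$. For all large $n$, there is a single-item instance and a profile $e$ with the following property. Every finite mechanism with memory admits play in which no bidder has positive regret against any fixed investment and reporting rule, yet $\widetilde W<\alpha G(e)-\gamma C(e)$.*

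The instance has values in $\{0,1\}$, so the bound also applies to every direct mechanism, restricted to the reports $\bot,0,1$. Since $1-e^{-\gamma}<\gamma$, no constant fraction of net welfare can be guaranteed on all instances.

### 3.4 On Truthful Mechanisms

We now consider problems in which each bidder is either served or not, and has a value $v_i\in\mathbb R_{\ge0}$ for service. The feasible sets are the independent sets of a matroid, the sets that fit in a knapsack with public sizes, or the sets of bidders whose public closed intervals are pairwise disjoint. The next two results are proved in the appendix.

**Theorem 3.7.** *For every $\gamma\in(0,1]$, there are truthful polynomial-time mechanisms with nonnegative payments that have a $(\gamma/(2+\gamma),\gamma)$-guarantee for matroids and a $(\gamma/(4+2\gamma),\gamma)$-guarantee for knapsack.*

**Proposition 3.8.** *Fix a truthful single-item mechanism with at least two bidders, and let $\varepsilon>0$. Some static instance has a profile $e$ with $C(e)=G(e)/2>0$ and a Nash equilibrium with welfare at most $\varepsilon G(e)$.*

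For one item, truthfulness therefore lowers the critical cost share from $1$ to exactly $1/2$. For interval scheduling it lowers it from $1$ to $0$.

**Theorem 3.9.** *Consider interval scheduling.*

*(a) For every $\gamma\in(0,1]$, a polynomial-time mechanism has a $(\gamma/(1+\gamma),\gamma)$-guarantee.*

*(b) For every $\varepsilon>0$, there is a finite family of intervals on which every truthful mechanism fails as follows. Some static instance has a profile $e$ with $G(e)>0$ and $C(e)\le\varepsilon G(e)$, and a pure Nash equilibrium with welfare at most $\varepsilon G(e)$.*

Taking $\varepsilon<\alpha/2$ in (b) rules out every truthful $(\alpha,\gamma)$-guarantee that is independent of $n$.

We use the characterization of Myerson (1981). In a truthful mechanism, the service probability $x_i(v)$ is nondecreasing in $v_i$. Bidder $i$'s gain from having value $v_i$ rather than $0$ is
$$\bar u_i(v)=\int_0^{v_i}x_i(r,v_{-i})\,dr\ \le\ v_ix_i(v).$$
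For fixed $v_{-i}$, the normalized payment $v_ix_i(v)-\bar u_i(v)$ is a mixture of posted-price payments with total weight at most one. Let $\mathrm{Rev}(v)$ be the sum of the normalized payments.

The idea of (b) is that investment costs can consume all of the bidders' gains, leaving only $\mathrm{Rev}(v)$ as welfare. On deeply nested intervals, a truthful mechanism must exclude far more value than it can collect.

*Proof of Theorem 3.9.* (a) We use the local-ratio weights of Bar-Noy et al. (2001). Order the intervals by right endpoint. Recursively, let $\pi_i$ be the sum of $\sigma_j$ over earlier intervals $j$ that meet $i$, and let $\sigma_i=(b_i-\pi_i)^+$. Not being served has price zero. These prices are impartial.

An earlier interval that meets $i$ has its right endpoint in $i$. Hence $\sum_{i\in S}\pi_i\le\sum_j\sigma_j$ for every feasible $S$.

Next, scan the intervals in reverse order. Select $i$ if $\sigma_i>0$ and $i$ meets no interval selected so far. Each $j$ with $\sigma_j>0$ is either selected or meets a later selected interval. The selected set thus has value $\sum_{i\text{ selected}}(\sigma_i+\pi_i)\ge\sum_j\sigma_j$.

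So (1) holds with $\lambda=1+\gamma$, and with the welfare of this algorithm in place of $W^*$. Apply Lemma 3.3.

(b) Take a complete $K$-ary tree with levels $0,\dots,k-1$, where $k>1/\varepsilon$ and $K$ is chosen below. Each node is a bidder, and its children are disjoint subintervals of its interval. The feasible sets are the antichains. Let $\mathrm{Cut}(v)$ be the least total value of a set of nodes that meets every root-to-leaf path.

*A profile with low revenue suffices.* Suppose $v$ is positive and $\mathrm{Rev}(v)\le\varepsilon\,\mathrm{Cut}(v)$. Let bidder $i$ choose between value $0$ at no cost and value $v_i$ at cost $\bar u_i(v)$. Investment by everyone, with truthful reports, is a Nash equilibrium. Its welfare is $\mathrm{Rev}(v)$.

Service probabilities sum to at most one along each path. Every path therefore contains a node with $x_i(v)\le\varepsilon$. Let $S$ be the set of topmost such nodes. It is an antichain that meets every path. If $e$ is the profile in which only $S$ invests, then
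$$G(e)=v(S)\ge\mathrm{Cut}(v),\qquad C(e)=\sum_{i\in S}\bar u_i(v)\le\varepsilon\,v(S).$$
This is the required instance.

*Such a profile exists.* Let $Y$ take values in $\{1,\dots,H\}$ with $\Pr[Y\ge r]=1/r$ for each such integer $r$. Give each node at level $\ell$ an independent value distributed as $K^{-\ell}Y$. Any posted price earns at most $K^{-\ell}$ in expectation from such a node. Hence $\mathbf E\,\mathrm{Rev}(v)\le k$.

Let $Z_\ell$ be $K^\ell$ times the cut value of a subtree rooted at level $\ell$. Then $Z_{k-1}$ is distributed as $Y$. For $\ell<k-1$, the variable $Z_\ell$ is the minimum of a fresh copy of $Y$ and the average of $K$ independent copies of $Z_{\ell+1}$. All these variables lie in $[0,H]$.

Put $f(m)=\ln(1+m)$. For $0\le m\le H$,
$$\mathbf E\min\{Y,m\}=\int_0^m\frac{dr}{\lceil r\rceil}\ge f(m).$$
The average of $K$ copies differs from its mean by at most $H/\sqrt K$ in expectation. Thus
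$$\mathbf E\,Z_{k-1}\ge f(H),\qquad\mathbf E\,Z_\ell\ge f(\mathbf E\,Z_{\ell+1})-H/\sqrt K .$$
Since $f$ is increasing and $1$-Lipschitz,
$$\mathbf E\,\mathrm{Cut}(v)=\mathbf E\,Z_0\ge f^{\circ k}(H)-kH/\sqrt K,$$
where $f^{\circ k}$ is the $k$-fold iterate. Choose $H$ with $f^{\circ k}(H)>k/\varepsilon+1$, and let $K=(kH)^2$. Then $\mathbf E\,\mathrm{Rev}(v)<\varepsilon\,\mathbf E\,\mathrm{Cut}(v)$, so some $v$ has the desired property. ∎

## 4 Conclusion and Discussion

With one learning investor, the welfare guarantee depends on how the allocation algorithm responds to her report. With many, and with payments free to be designed, the relevant quantity is the gap of impartial prices. This gap is constant for all subadditive auctions, and the algorithm contributes only its approximation ratio to $\alpha$. Truthfulness, which is costless for exact algorithms with one investor, can destroy every constant guarantee.

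Several questions remain. We do not know the optimal constant for subadditive valuations, or whether truthful mechanisms achieve any constant guarantee for XOS valuations. Our non-truthful mechanisms may pay individual bidders, and it would be useful to know when this can be avoided. Finally, Theorem 3.2(b), Proposition 3.8 and Theorem 3.9(b) concern memoryless mechanisms. Memory does not improve the dimension-free XOS guarantee, but we have not determined its value for other problems.

## A Missing Proofs in Sections 3.3 and 3.4

*Proof of Theorem 3.5.* It suffices to establish (2) with $W_x=W^*$ and $\alpha=1-e^{-\gamma}$. Multiplying the functions $u_i$ by $\beta$ then handles any $\beta$-approximation.

For $k\ge1$, let $w_k=\int_0^1s^{k-1}e^{-\gamma s}\,ds$. These weights decrease, and $kw_k\le1$. Interpret $kw_k$ as $0$ when $k=0$. Integration by parts gives
$$\mathbf 1[k\ge1]-kw_k+\gamma w_{k+1}=\alpha\qquad(k\ge0).\tag{6}$$

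Call $f_i\in\mathbb R^M_{\ge0}$ a *clause* of $b_i$ if $f_i(S)\le b_i(S)$ for all $S$. The zero vector is always a clause, and it is the only clause of $\bot$. For a clause profile $f$, let $k_j(\theta)=|\{i:f_{ij}>\theta\}|$. Define
$$\Phi(b)=\max_f\sum_{j\in M}\int_0^\infty\big(w_1+\dots+w_{k_j(\theta)}\big)\,d\theta,\qquad u_i(b)=\Phi(b)-\Phi(\bot,b_{-i}),$$
where the maximum is over clause profiles of $b$.

Fix $b$ and a maximizing $f$. Giving each item to a bidder with the largest $f_{ij}$ shows that
$$W^*(b)\ge\sum_j\int_0^\infty\mathbf 1[k_j(\theta)\ge1]\,d\theta .$$

Fix $z$ and an optimal allocation $(S_i)$ for it. By the XOS property, $z_i$ has a clause $f'_i$ supported on $S_i$ with $f_i'(S_i)=z_i(S_i)$. Let $\ell_j(\theta)=|\{i:f'_{ij}>\theta\}|$. This number is $0$ or $1$, and $W^*(z)=\sum_j\int_0^\infty\ell_j(\theta)\,d\theta$.

For each $i$,
$$\gamma u_i(z_i,b_{-i})-u_i(b)=\gamma\Phi(z_i,b_{-i})+(1-\gamma)\Phi(\bot,b_{-i})-\Phi(b).$$
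Bound the first two potentials from below by replacing $f_i$ with $f_i'$ and with $0$, respectively. At a pair $(j,\theta)$ with $k_j(\theta)=k$, removing $f_i$ loses $w_k$ if $f_{ij}>\theta$, and nothing otherwise. Inserting $f'_i$ then gains at least $w_{k+1}$ if $f'_{ij}>\theta$.

Summing over $i$, the left side of (2) is at least
$$\sum_j\int_0^\infty\Big(\mathbf 1[k_j\ge1]-k_jw_{k_j}+\gamma w_{k_j+1}\ell_j\Big)\,d\theta .$$
When $\ell_j=1$, the integrand equals $\alpha$ by (6). When $\ell_j=0$, it is nonnegative. The total is at least $\alpha W^*(z)$. ∎

*Proof of Proposition 3.6.* Let $\kappa=e^{-\gamma}$. In each round the state is uniform on $\{1,\dots,n\}$, independently of the past. Each bidder has a null investment and $n$ labeled investments, each of cost $\kappa/n$. Label $\ell$ gives value $1$ in state $\ell$ and value $0$ otherwise. A profile $e$ with distinct labels has $G(e)=T$ and $C(e)=\kappa T$.

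We define play inductively. Given the play before round $t$, average the mechanism's round-$t$ rule over its history. This gives a finite one-shot mechanism. Consider the game in which each bidder chooses either the null investment or a fresh uniformly random label, together with a map from her value to messages. Let the bidders play a Nash equilibrium of this game, using fresh randomness.

The others' labels are uniform and independent. Choosing any fixed label therefore gives the same joint distribution of values as choosing a uniform label. No fixed investment and reporting rule does better in any round, so no bidder has positive regret.

If $k$ bidders choose labels, their values are independent Bernoulli variables with mean $1/n$. Expected welfare per round is therefore at most
$$\max_{0\le k\le n}\Big[1-\big(1-\tfrac1n\big)^k-\tfrac{\kappa k}{n}\Big]\le\max_{0\le y\le1}\big[1-e^{-y}-\kappa y\big]+o(1)=1-e^{-\gamma}-\gamma\kappa+o(1).$$
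For large $n$, this is less than $\alpha-\gamma\kappa$. ∎

*Proof of Theorem 3.7.* Break ties by a fixed order. Both allocation rules below are monotone, and we charge threshold payments. The mechanisms are therefore truthful, and their truthful utilities $u_i$ are nonnegative. We verify (2), whose first two terms together equal the revenue. Let $S$ be an optimal feasible set for $z$.

**Matroids.** Discard loops and put $\eta=1/(2+\gamma)$. With probability $\gamma\eta$, run VCG. With probability $2\eta$, find a maximum-value independent set of the union of the matroid with itself. Split it into two independent sets of the original matroid, and serve one of them at random.

Let $\tau_i$ be bidder $i$'s threshold in the union matroid, and let $R$ be the VCG revenue at $b$. The mechanism's revenue is at least $\gamma\eta R$, and $u_i(z_i,b_{-i})\ge\eta(z_i-\tau_i)$. So (2) holds with $\alpha=\gamma\eta$ provided that $\sum_{i\in S}\tau_i\le R$.

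We prove this level by level; see Talwar (2003) for a related analysis of VCG payments. Fix $\theta>0$. Let $X=\{i:b_i>\theta\}$, and let $X^\circ$ be the set of $i\in X$ spanned by $X\setminus\{i\}$. In any matroid, the threshold of $i$ exceeds $\theta$ exactly when $X\setminus\{i\}$ spans $i$.

The VCG winners in $X$ form a basis of $X$. The elements of $X\setminus X^\circ$ are the coloops of $X$. Hence exactly $\operatorname{rank}(X^\circ)$ winners lie in $X^\circ$, and each of them pays more than $\theta$.

Suppose $X^\circ$ does not span $i$. Take a basis $Y_1\cup Y_2$ of $X\setminus\{i\}$ in the union matroid, with $Y_1$ and $Y_2$ disjoint and independent. Move every coloop of $X$ that lies in $Y_2$ into $Y_1$, which remains independent. Now $Y_2\subseteq X^\circ$, so $Y_2\cup\{i\}$ is independent. Thus $\tau_i\le\theta$.

It follows that at most $\operatorname{rank}(X^\circ)$ members of $S$ have $\tau_i>\theta$. Integrating over $\theta$ gives $\sum_{i\in S}\tau_i\le R$.

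**Knapsack.** Let the capacity be $1$ and the sizes be $s_i\in(0,1]$. Put $\eta=1/(4+2\gamma)$. Sort the bidders by decreasing density $b_i/s_i$, and let $\ell_i$ be the total size ahead of $i$. Define
$$Y_1=\{i:\ell_i<1\},\qquad Y_2=\{i:1\le\ell_i<2\}.$$
As in SmartGreedy, each of these sets splits into two feasible parts: its last member and the rest. Serve each part of $Y_1$ with probability $(1+\gamma)\eta$, and each part of $Y_2$ with probability $\eta$. The probabilities sum to one, and
$$x_i=\eta\,\mathbf 1[\ell_i<2]+\gamma\eta\,\mathbf 1[\ell_i<1].$$

Let $\rho_L(b)$ be the density at which the cumulative size first reaches $L$, or $0$ if it never does. Bidder $i$'s two thresholds are $s_i\rho_2(b_{-i})$ and $s_i\rho_1(b_{-i})$. Because $s_i\le1$,
$$\rho_2(b_{-i})\le\rho_2(b)\le\rho_1(b_{-i}).$$
If $\rho_2(b)>0$, then $Y_1$ has total size at least one. In all cases, therefore, revenue is at least $\gamma\eta\rho_2(b)$. Also $u_i(z_i,b_{-i})\ge\eta\,(z_i-s_i\rho_2(b))$. Summing over $S$, whose total size is at most one, gives (2) with $\alpha=\gamma\eta$. ∎

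*Proof of Proposition 3.8.* Give all bidders other than 1 and 2 the value zero, and omit them from the notation. The function $\mathrm{Rev}(y,0)$ is a mixture of posted-price payments, so $\int_1^\infty\mathrm{Rev}(y,0)\,y^{-2}\,dy\le1$. The same holds for $\mathrm{Rev}(0,y)$. Since $\int_1^\infty dy/y$ diverges, some $y\ge1$ satisfies
$$\mathrm{Rev}(y,0)+\mathrm{Rev}(0,y)\le\varepsilon y .$$
We also have $\bar u_1(y,y)+\bar u_2(y,y)\le y$. After relabeling, assume $\bar u_2(y,y)\le y/2$.

Each bidder may keep value $0$ at no cost. Bidder 1 can obtain value $y$ at cost $\bar u_1(y,0)$, and bidder 2 can obtain value $y$ at cost $y/2$. It is a Nash equilibrium for bidder 1 alone to invest, and its welfare is $\mathrm{Rev}(y,0)\le\varepsilon y$. The profile $e$ in which bidder 2 alone invests has $G(e)=y$ and $C(e)=y/2$. ∎
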